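\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\nc}[1]{\|#1\|_{\rm c}}
\newcommand{\no}[1]{\|#1\|_{\Omega}}
\newcommand{\nm}[1]{\|#1\|_{\mu}}

\title{Linearizations for interpolatory bases: worst-case optimal pencils on arbitrary compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix polynomial that approximates a nonlinear eigenvalue problem on a set $\Omega$ is normally solved through a linearization. Ashkar, Bueno, Kassem, Mileeva and P\'erez constructed families of strong linearizations, with recovery formulas, for the Newton, Lagrange and Chebyshev bases. They left open which linearization is best and how this depends on the nodes. We extend the families to all bases, and we determine the smallest possible worst-case loss of accuracy up to absolute constants. Let $k\ge2$, and let $\Omega$ be any compact subset of the closed unit disc with at least $k+1$ points. Polynomials of grade $k$ are measured by their maximum norm on $\Omega$, and pencils by the spectral norms of their coefficients. We give a pencil that amplifies condition numbers of simple finite eigenvalues, and backward errors of approximate eigenpairs, by at most a constant times the Markov factor $\cM$ of $\Omega$. For small perturbations, it amplifies the backward error of the complete eigenstructure by at most a constant times $\cM+\cS$, where $\cS$ is an explicit sum over Fekete points; this includes singular and rectangular polynomials. The constants do not depend on $\Omega$, on $k$ or on the size of the matrices. For every $\Omega$ and $k$, there are polynomials for which no strong linearization does better by more than an absolute factor.
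\end{abstract}

\section{Introduction}

Consider a nonlinear eigenvalue problem $T(\lambda)x=0$ on a compact set $\Omega\subset\C$. A standard treatment \cite{GT} has two steps. First, $T$ is replaced by an interpolant
\[
P(\lambda)=\sum_{j=0}^k P_j\,b_j(\lambda),
\]
where $b_0,\dots,b_k$ is a polynomial basis suited to the nodes. Second, $P$ is replaced by a pencil $L$ with the same eigenvalues, called a \emph{linearization}. The error of the first step is controlled in the norm $\no{P}=\max_{t\in\Omega}\|P(t)\|_2$. It is therefore natural to ask how much accuracy the second step loses in this norm.

Ashkar, Bueno, Kassem, Mileeva and P\'erez \cite{ABKMP} used block minimal basis pencils \cite{DLPV} to build infinite families of strong linearizations for the Newton, Lagrange and Chebyshev bases. They proved one-sided factorizations, and deduced recovery rules for eigenvectors, minimal bases and minimal indices. Their theorems are algebraic and contain no error bounds. Their stated aim was to decide whether the colleague pencils are the best choices in terms of conditioning and backward error, and to understand the effect of the nodes. They deferred this comparison to later work.

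Error bounds are known in a number of settings. For the monomial basis, backward errors of eigenpairs are studied in \cite{Tisseur,HLT}, and \cite{DLPV} treats the complete eigenstructure under finite perturbations. Lagrange interpolants are considered in \cite{LC}, and \cite{LVV} gives first-order bounds for several classical bases. Scalar polynomials in orthogonal bases are analyzed in \cite{NN,NRV}; the bounds of \cite{NRV} involve sums of reciprocal distances similar to our $\cS$. The norm $\no{\cdot}$ is used in \cite{NNT}. There, for $\Omega=[-1,1]$ and eigenvalues in $\Omega$, the loss of conditioning of a block-symmetric pencil is bounded by a polynomial in $k$ and the size $n$. More recently, P\'erez \cite{Perez} obtained an $O(k^{5/2})$ bound with several scaled companion pencils, under a condition on the computed eigenvectors. That bound concerns coefficientwise errors and is not comparable with ours. As far as we know, the order of the best attainable loss has not been determined for general sets or general nodes.

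In this paper we determine it. Let $k\geq 2$, and let $\Omega$ lie in the closed unit disc and have at least $k+1$ points. Put
\begin{equation}\label{eq:MS}
\cM=\max_{\deg p\le k,\ \no{p}\le1}\no{p'},\qquad
\cS=\max_j\sum_{i\ne j}\frac1{|\xi_i-\xi_j|},\qquad \Gamma=\cM+\cS,
\end{equation}
where $\xi_1,\dots,\xi_{k+1}$ are Fekete points of $\Omega$. Theorems \ref{thm:main} and \ref{thm:lower} show that, up to absolute constants, the smallest worst-case amplification over \emph{all} strong linearizations is
\begin{itemize}
\item $\cM$ for condition numbers of simple finite eigenvalues and for backward errors of approximate eigenpairs, and
\item $\Gamma$ for the backward error of the complete eigenstructure.
\end{itemize}
A single pencil attains all these bounds, and it retains the recovery properties of the pencils in \cite{ABKMP}. The eigenvalues may lie outside $\Omega$, and no regularity of $\Omega$ is needed. In particular, $\Omega$ may be the set of interpolation nodes itself, in which case $\cM$ and $\cS$ have closed forms. Our errors are normwise, and optimality refers to the worst case over $P$. We do not analyze the rounding errors made in forming the pencil.

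Several ingredients are known. Linearizations in general bases appear in \cite{ACL,FS,RVV}, and abstract recovery results in \cite{DPV}. Pencils built on discrete orthogonal polynomials are used in \cite{ZGZ}. Our two-variable formulas are in the spirit of \cite{NNT}. What is new is the choice of the basis, which is orthonormal for an optimal design in the sense of Kiefer and Wolfowitz \cite{KW}, together with the sharp estimates. These rest on Theorem \ref{thm:mass}, which limits the mass that such a design can put in a disc. Its proof adapts the dimension-counting method of Landau \cite{Landau}, which was applied to Fekete points in \cite{AO,LO}.

Section \ref{sec:back} collects the definitions and the facts on $\Omega$ that we need. Section \ref{sec:any} gives the families and their recovery rules for an arbitrary basis. The upper bounds are proved in Section \ref{sec:bal} and the lower bounds in Section \ref{sec:low}. In Section \ref{sec:comp} we return to the three bases of \cite{ABKMP}.

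\section{Background and notation}\label{sec:back}

Throughout, $k\ge2$, and $\Omega$ is a compact subset of the closed unit disc with at least $k+1$ points. An affine change of variable puts any compact set inside this disc. We write $\cP_d$ for the scalar polynomials of degree at most $d$, and $\disc(\lambda,r)$ for the closed disc with center $\lambda$ and radius $r$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the sum of the singular values.

\subsection{Strong linearizations and block minimal basis pencils}

A matrix polynomial has \emph{grade} $k$ if its degree is at most $k$, and then $\mathrm{rev}_kP(\lambda)=\lambda^kP(1/\lambda)$. A pencil $L$ is a \emph{linearization} of $P$ if $ULV=\mathrm{diag}(I,P)$ for some unimodular $U$ and $V$. It is \emph{strong} if, in addition, $\mathrm{rev}_1L$ is a linearization of $\mathrm{rev}_kP$.

A \emph{minimal basis} of a rational subspace is a polynomial basis with the least sum of degrees. The degrees in minimal bases of the right and left null spaces of $P$ are its right and left \emph{minimal indices}. The rows of a matrix polynomial form a minimal basis if and only if it has full row rank at every point of $\C$ and the leading coefficients of its rows are linearly independent \cite{Forney}. Two minimal bases $K$ and $D$ are \emph{dual} if $KD^T=0$ and their numbers of rows add up to their common number of columns.

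\begin{theorem}[{\cite[Theorem 3.3]{DLPV}}]\label{thm:DLPV}
For $i=1,2$, let $K_i$ and $D_i$ be dual minimal bases, where all rows of $K_i$ have degree $1$ and all rows of $D_i$ have degree $d_i$. For any pencil $M$ of conformable size, $\left[\begin{smallmatrix}M&K_2^T\\K_1&0\end{smallmatrix}\right]$ is a strong linearization of $D_2MD_1^T$, regarded with grade $d_1+d_2+1$.
\end{theorem}

As in \cite{ABKMP,DLPV}, $K_i$ may be empty, with $d_i=0$. The pencil $M$ is called the \emph{body}.

\subsection{Condition numbers and backward errors}

For a pencil $L=L_0+\lambda L_1$, put $\nc{L}=\max\{\|L_0\|,\|L_1\|\}$. Let
\[
\Lambda(\lambda)=\max\{|p(\lambda)|:\ p\in\cP_k,\ \no{p}\le1\}.
\]
This function is continuous and equals $1$ on $\Omega$. The values at $\lambda$ of the grade-$k$ matrix polynomials with $\no{\Delta P}\le1$ fill the ball of radius $\Lambda(\lambda)$. For pencils with $\nc{E}\le1$, the radius is $1+|\lambda|$. Hence the usual normwise quantities \cite{Tisseur} take the following form.

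If $\lambda$ is a simple finite eigenvalue, with right and left eigenvectors $x,y$ for $P$ and $z,w$ for $L$, the \emph{condition numbers} are
\[
\kappa_P(\lambda)=\frac{\Lambda(\lambda)\no{P}\|x\|\|y\|}{|y^TP'(\lambda)x|},\qquad
\kappa_L(\lambda)=\frac{(1+|\lambda|)\nc{L}\|z\|\|w\|}{|w^TL_1z|}.
\]
For any $\lambda\in\C$ and nonzero vectors $x,z$, the \emph{backward errors} are
\[
\eta_P(\lambda,x)=\frac{\|P(\lambda)x\|}{\Lambda(\lambda)\no{P}\|x\|}\le1,\qquad
\eta_L(\lambda,z)=\frac{\|L(\lambda)z\|}{(1+|\lambda|)\nc{L}\|z\|}.
\]
Left backward errors are defined in the same way from $y^TP(\lambda)$ and $w^TL(\lambda)$.

A backward stable algorithm returns the complete eigenstructure of a pencil $L+E$ with $\nc{E}/\nc{L}$ small. We measure the effect on $P$ by the \emph{global amplification factor}
\[
g(L,P)=\limsup_{\varepsilon\to0^+}\ \sup_{\nc{E}\le\varepsilon\nc{L}}\ \inf_{\Delta P}\ \frac{\no{\Delta P}}{\varepsilon\no{P}} .
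\]
The infimum is over all $\Delta P$ of grade $k$ such that $L+E$ is a strong linearization of $P+\Delta P$. It is $\infty$ if there is no such $\Delta P$.

\subsection{Markov factors and Fekete points}

The number $\cM$ in \eqref{eq:MS} is the \emph{Markov factor} of $\Omega$. Taking $p(t)=(t/\rho)^k$ with $\rho=\max_\Omega|t|$ shows that $\cM\ge k$.

\emph{Fekete points} are points $\xi_1,\dots,\xi_{k+1}\in\Omega$ that maximize $\prod_{i<j}|\xi_i-\xi_j|$. We fix one such system. Its Lagrange polynomials $\ell_i$ are quotients of Vandermonde determinants, so $\no{\ell_i}=1$.

\begin{lemma}\label{lem:taylor}
Let $F$ be a matrix polynomial of grade $k$, and let $t\in\Omega$. Then $\|F^{(j)}(t)\|\le\cM^j\no{F}$ for all $j\ge 0$. If $|t-\lambda|\le1/\cM$, then
\[
\left\|\frac{F(t)-F(\lambda)}{t-\lambda}\right\|\le2\cM\no{F}.
\]
Moreover, $\cS\le \mathrm{e}\cM(1+\log k)$.
\end{lemma}
\begin{proof}
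For the first claim, apply the definition of $\cM$ repeatedly to $p^*Fq$, where $p,q$ are unit vectors. The second follows from the Taylor expansion at $t$, since $\mathrm e-1<2$. The same expansion gives $|\ell_j(z)|\le \mathrm e^{\cM|z-\xi_j|}$. Suppose that $i$ other Fekete points lie in $\disc(\xi_j,r)$. Jensen's formula for $\ell_j$ on $\disc(\xi_j,\mathrm er)$ gives $i\le \mathrm e\cM r$. Thus $\cS\le \mathrm e\cM\sum_{i=1}^k1/i$.
\end{proof}

\subsection{Balanced measures}

Let $\mu$ be a probability measure on $\Omega$ whose support has at least $k+1$ points. Let $\phi_0=1,\phi_1,\dots,\phi_k$ be orthonormal in $L^2(\mu)$, with $\deg\phi_j=j$, and put $Z(t)=\sum_{j=0}^k|\phi_j(t)|^2$. Any other orthonormal basis of $\cP_k$ gives the same function $Z$.

\begin{definition}
Let $\theta\ge1$. The measure $\mu$ is \emph{$\theta$-balanced} if $Z\le\theta(k+1)$ on $\Omega$ and $Z\ge(k+1)/\theta$ on the support of $\mu$. We then call $\phi_0,\dots,\phi_k$ a \emph{balanced basis}.
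\end{definition}

The next lemma is the equivalence theorem of Kiefer and Wolfowitz \cite{KW}; see \cite{BBLW} for the complex case. We recall its short proof.

\begin{lemma}\label{lem:KW}
Every $\Omega$ carries a $1$-balanced measure with at most $(k+1)^2$ points in its support.
\end{lemma}
\begin{proof}
Let $b(t)=[1,t,\dots,t^k]^T$. The matrices $G=\int bb^*d\mu$ form the convex hull of the compact set $\{b(t)b(t)^*:t\in\Omega\}$. Choose $G$ with maximal determinant; it is positive definite. By Carath\'eodory's theorem, it comes from a measure on at most $(k+1)^2$ points. For $t\in\Omega$, the derivative of $\log\det((1-s)G+s\,b(t)b(t)^*)$ at $s=0$ is $b(t)^*G^{-1}b(t)-(k+1)=Z(t)-(k+1)$, and it cannot be positive. Since $\int Z\,d\mu=k+1$, we have $Z=k+1$ on the support.
\end{proof}

From now on, $\mu$ is $\theta$-balanced. We write $a\lesssim b$ if $a$ is at most $b$ times a constant that depends \emph{only on $\theta$}. For the measure of Lemma \ref{lem:KW}, all these constants are absolute.

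For a matrix polynomial $Q$, put $\nm{Q}=(\int\|Q(t)\|^2d\mu)^{1/2}$. Suppose that $Q(t)=W(\Psi(t)\otimes I)$, where $W$ is constant and $\Psi$ is a column of orthonormal polynomials in $\cP_k$. Then $WW^*=\int QQ^*d\mu$, and $\|\Psi(t)\|^2\le Z(t)$. Therefore
\begin{equation}\label{eq:parseval}
\|W\|\le\nm{Q}\le\no{Q}\lesssim\sqrt k\,\nm{Q}.
\end{equation}

The following theorem is the analytic core of the paper. It is independent of the material on pencils, and its proof is given in the Appendix.

\begin{theorem}\label{thm:mass}
Let $\omega_\lambda(t)=\min\{\cM,1/|t-\lambda|\}$. Then:
\begin{itemize}
\item[\rm(a)] $\int\omega_\lambda^2\,d\mu\lesssim\cM^2/k$ and $\mu(\disc(\lambda,1/\cM))\lesssim1/k$ for every $\lambda\in\C$;
\item[\rm(b)] $\int\omega_\lambda\,d\mu\lesssim\Gamma/k$ for every $\lambda\in\Omega$.
\end{itemize}
\end{theorem}

\section{Strong linearizations for matrix polynomials in an arbitrary basis}\label{sec:any}

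Let $\Phi(t)$ be a column vector whose entries form a basis of $\cP_d$. Let $\Phi^-(t)$ be such a vector for $\cP_{d-1}$; it is empty if $d=0$. Define a $d\times(d+1)$ pencil $K$, a $(d+1)\times d$ matrix polynomial $R$ and a constant vector $v$ by
\begin{equation}\label{eq:KR}
K(\lambda)\Phi(t)=(t-\lambda)\Phi^-(t),\quad
R(\lambda)\Phi^-(t)=\frac{\Phi(t)-\Phi(\lambda)}{t-\lambda},\quad
v^T\Phi(t)=1 .
\end{equation}

\begin{lemma}\label{lem:KR}
We have
\[
K(\lambda)\Phi(\lambda)=0,\qquad K(\lambda)R(\lambda)=I,\qquad R(\lambda)K(\lambda)=I-\Phi(\lambda)v^T .
\]
The coefficient of $\lambda$ in $K$ has full row rank, and $K$ and $\Phi^T$ are dual minimal bases.
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:KR} at $t=\lambda$. To check the other two, multiply them on the right by $\Phi^-(t)$ and $\Phi(t)$, respectively. The coefficient of $\lambda$ in $K$ maps $\Phi$ to $-\Phi^-$, so it has full row rank. Finally, $K(\lambda)$ and $\Phi(\lambda)^T$ have right inverses at every point.
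\end{proof}

Let $d_1+d_2=k-1$, and let $\Phi_i,K_i,R_i,v_i$ be as above with $d=d_i$. A bold letter denotes the Kronecker product with $I_n$ when $i=1$, and with $I_m$ when $i=2$.

\begin{theorem}\label{thm:family}
Let $P$ be an $m\times n$ matrix polynomial of grade $k$, and let $M$ be a pencil with $\bPhi_2^TM\bPhi_1=P$. Then
\begin{equation}\label{eq:family}
L=\begin{bmatrix}M&\bK_2^T\\ \bK_1&0\end{bmatrix}
\end{equation}
is a strong linearization of $P$. It has the one-sided factorizations
\[
LH=\begin{bmatrix}\mathbf v_2P\\0\end{bmatrix},\qquad GL=\begin{bmatrix}P\mathbf v_1^T&0\end{bmatrix},
\]
where
\[
H=\begin{bmatrix}\bPhi_1\\-\bR_2^TM\bPhi_1\end{bmatrix},\qquad
G=\begin{bmatrix}\bPhi_2^T&-\bPhi_2^TM\bR_1\end{bmatrix}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{lem:KR} and Theorem \ref{thm:DLPV}. The top block of $LH$ is $(I-\bK_2^T\bR_2^T)M\bPhi_1=\mathbf v_2\bPhi_2^TM\bPhi_1$, and the bottom block is $\bK_1\bPhi_1=0$. The computation of $GL$ is symmetric.
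\end{proof}

\begin{remark}\rm
Let $P=\sum_jP_jb_j$ in any basis of $\cP_k$. As $m(\lambda)$ runs over the scalar pencils of size $(d_2+1)\times(d_1+1)$, the product $\Phi_2^Tm\Phi_1$ runs over all of $\cP_k$. Choose $m_j$ with $\Phi_2^Tm_j\Phi_1=b_j$. Then $M=\sum_jm_j\otimes P_j+A\bK_1+\bK_2^TB$ is a valid body for all constant $A$ and $B$. The three families of \cite{ABKMP} arise by taking their dual bases as $\Phi_1$ and $\Phi_2$. Their recovery theorem assumes one-sided factorizations, which they verify separately for each basis. Theorem \ref{thm:family} supplies these factorizations for all bases.
\end{remark}

\subsection{Recovery of eigenvectors, minimal bases and minimal indices}

The argument below follows \cite{ABKMP,DPV}. We state the right-sided rules; the left-sided ones are obtained by transposition, with $G^T$, $v_2$, $\Phi_2$ and $d_2$.

\begin{theorem}\label{thm:recovery}
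Let $L$ be as in \eqref{eq:family}, and partition vectors as $z=\left[\begin{smallmatrix}z_1\\z_2\end{smallmatrix}\right]$ accordingly.
\begin{itemize}
\item[\rm(a)] For $\lambda_0\in\C$, the maps $x\mapsto H(\lambda_0)x$ and $z\mapsto\mathbf v_1^Tz_1$ are mutually inverse bijections between $\ker P(\lambda_0)$ and $\ker L(\lambda_0)$.
\item[\rm(b)] The same maps over $\C(\lambda)$ match the right minimal bases of $P$ with those of $L$. The right minimal indices of $L$ are those of $P$ increased by $d_1$.
\item[\rm(c)] Let $P$ be regular, and let $z$ be a right eigenvector of $L$ at infinity. Then $z_1=f_1\otimes x$, where $f_i$ is the leading coefficient of $\Phi_i$ and $x$ is a right eigenvector of $P$ at infinity.
\end{itemize}
\end{theorem}
\begin{proof}
The factorizations show that each map sends one kernel into the other, and $[\mathbf v_1^T\ \ 0]H=I$. If $Lz=0$ and $\mathbf v_1^Tz_1=0$, then $z_1=\bR_1\bK_1z_1=0$. Hence $\bK_2^Tz_2=0$, and $z_2=0$. This proves bijectivity, both at $\lambda_0$ and over $\C(\lambda)$.

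Both maps preserve polynomial vectors. If $z=Hx$ is a polynomial null vector, then $\deg z_1=d_1+\deg x$ and $\bK_2^Tz_2=-Mz_1$. The leading coefficient of $\bK_2^T$ has full column rank, so $\deg z_2\le\deg z_1$. All degrees thus increase by exactly $d_1$, which gives (b).

In (c), the kernel of the coefficient of $\lambda$ in $K_1$ is spanned by $f_1$, so $z_1=f_1\otimes x$. Here $x\neq0$, since otherwise $z_2=0$ as well. Multiplying the top block equation by $f_2^T\otimes I$ shows that the coefficient of $\lambda^k$ in $P$ annihilates $x$.
\end{proof}

\section{Strong linearizations for matrix polynomials in a balanced basis}\label{sec:bal}

We now take $d_1=k-1$, $d_2=0$ and
\[
\Phi=[\phi_0,\dots,\phi_{k-1}]^T,\qquad \Phi^-=[\phi_0,\dots,\phi_{k-2}]^T,
\]
and we drop the subscript $1$ from $K$, $R$ and $v$. If $t\phi_j=\sum_{i\le j+1}h_{ij}\phi_i$, then the $(j,i)$ entry of $K(\lambda)$ is $h_{ij}-\lambda\delta_{ij}$.

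Let $P\ne0$ be an $m\times n$ matrix polynomial of grade $k$, given in any basis. Its coefficients in the balanced basis are $P_j=\int P\overline{\phi_j}\,d\mu$. For the measure of Lemma \ref{lem:KW}, these are finite sums of values of $P$. Put $C=P_k/h_{k,k-1}$, and let $M(\lambda)$ be the block row whose $j$th block, for $0\le j\le k-1$, is $P_j+(\lambda\delta_{j,k-1}-h_{j,k-1})C$. Equivalently,
\begin{equation}\label{eq:body}
M(\lambda)\bPhi(t)=P(t)+(\lambda-t)\phi_{k-1}(t)\,C .
\end{equation}
The \emph{balanced pencil} of $P$ is
\begin{equation}\label{eq:LP}
L_P(\lambda)=\begin{bmatrix}M(\lambda)/\beta\\ \bK(\lambda)\end{bmatrix},\qquad \beta=\nc{M}.
\end{equation}
It is a pencil \eqref{eq:family} with its first block row rescaled. So it is a strong linearization of $P$, and the rules of Theorem \ref{thm:recovery} recover eigenvectors, minimal bases and minimal indices from it. Neither $\cM$ nor the Fekete points are needed to form it.

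\begin{theorem}\label{thm:main}
Let $\mu$ be $\theta$-balanced on $\Omega$, and let $P\neq0$ be an $m\times n$ matrix polynomial of grade $k$. There is $c>0$, depending only on $\theta$, for which the following statements hold.
\begin{itemize}
\item[\rm(a)] If $P$ is regular and $\lambda\in\C$ is a simple eigenvalue, then $\kappa_{L_P}(\lambda)\lesssim\cM\,\kappa_P(\lambda)$.
\item[\rm(b)] Let $\lambda\in\C$ and $z\ne0$ be arbitrary, and put $x=\bPhi(\lambda)^*z/\|\Phi(\lambda)\|^2$. If $x\ne0$, then
\[
\eta_P(\lambda,x)\lesssim\cM\,\eta_{L_P}(\lambda,z).
\]
Moreover, $x\ne0$ whenever $\eta_{L_P}(\lambda,z)\le c/\cM$. The same holds for left backward errors, with $y$ formed by the first $m$ entries of $w$.
\item[\rm(c)] For every pencil $E$ with $\nc{E}\le c/(\sqrt k\,\Gamma)$, there is $\Delta P$ of grade $k$ with
\[
\no{\Delta P}\lesssim\Gamma\,\nc{E}\,\no{P}
\]
such that $L_P+E$ is a strong linearization of $P+\Delta P$. The left minimal indices of $L_P+E$ are those of $P+\Delta P$, and the right ones are larger by $k-1$. In particular, $g(L_P,P)\lesssim\Gamma$.
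\end{itemize}
\end{theorem}

We do not claim that the admissible size of $E$ in (c) is the largest possible. The proof occupies the rest of this section.

\subsection{Estimates for the one-sided factors}

All the factors are quotients by $t-\lambda$. The next lemma bounds such quotients. The gain of $\sqrt k$ in its first term is what makes the final bounds sharp.

\begin{lemma}\label{lem:div}
Let $F_1,F_2$ be matrix polynomials of grade $k$, and suppose that $F_1+F_2$ vanishes at $\lambda\in\C$. Then $Q(t)=(F_1(t)+F_2(t))/(t-\lambda)$ satisfies
\[
\nm{Q}\lesssim\cM\left(\frac{\no{F_1}}{\sqrt k}+\frac{\nm{F_2}}{1+|\lambda|}\right).
\]
\end{lemma}
\begin{proof}
If $t\in\Omega$ and $|t-\lambda|>1/\cM$, then $1+|\lambda|\le2+|t-\lambda|\le3\cM|t-\lambda|$. Hence
\[
\|Q(t)\|\le\omega_\lambda(t)\no{F_1}+3\cM\|F_2(t)\|/(1+|\lambda|),
\]
and Theorem \ref{thm:mass}(a) bounds the contribution of these points. The remaining points of $\Omega$ have measure $\lesssim1/k$, and there are none unless $|\lambda|\le2$. At these points, Lemma \ref{lem:taylor} and \eqref{eq:parseval} give $\|Q(t)\|\lesssim\cM(\no{F_1}+\sqrt k\nm{F_2})$.
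\end{proof}

Put $a(\lambda)=\Phi(\lambda)^*/\|\Phi(\lambda)\|^2$ and $K^+(\lambda)=(I-\Phi(\lambda)a(\lambda))R(\lambda)$. The matrix $I-\Phi a$ is an orthogonal projector that annihilates $\Phi(\lambda)$. By \eqref{eq:KR} and Lemma \ref{lem:KR},
\begin{equation}\label{eq:Kplus}
KK^+=I,\quad K^+K=I-\Phi a,\quad
K^+(\lambda)\Phi^-(t)=\frac{(I-\Phi(\lambda)a(\lambda))\Phi(t)}{t-\lambda}.
\end{equation}

\begin{lemma}\label{lem:est}
We have $1\le\nc{L_P}\le\sqrt2$ and $\|C\|\le\beta\lesssim\cM\no{P}/\sqrt k$. For every $\lambda\in\C$,
\begin{gather}
\|K^+(\lambda)\|\lesssim\cM/(1+|\lambda|),\label{eq:e1}\\
(1+|\lambda|)\,\|\Phi(\lambda)\|\,\bigl(\beta+\|M(\lambda)\bK^+(\lambda)\|\bigr)\lesssim\cM\,\Lambda(\lambda)\no{P}.\label{eq:e2}
\end{gather}
For every $\lambda\in\Omega$,
\begin{equation}\label{eq:e3}
\|M(\lambda)\bR(\lambda)\|\lesssim\cM\no{P}/\sqrt k,\qquad \|R(\lambda)\|_*\lesssim\Gamma .
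\end{equation}
\end{lemma}
\begin{proof}
The coefficient of $\lambda$ in $K$ is $-[I\ \ 0]$. Also $K(0)K(0)^*=\int|t|^2\Phi^-(\Phi^-)^*d\mu$ has norm at most $1$. This gives the bounds on $\nc{L_P}$.

Let $\lambda\in\Omega$ and $Q(t)=(P(t)-P(\lambda))/(t-\lambda)$. Lemma \ref{lem:div} with $F_2=0$ gives $\nm{Q}\lesssim\cM\no{P}/\sqrt k$. By \eqref{eq:KR} and \eqref{eq:body},
\[
Q(t)=M(\lambda)\bR(\lambda)\bPhi^-(t)+\phi_{k-1}(t)\,C .
\]
So \eqref{eq:parseval} bounds both $\|M(\lambda)\bR(\lambda)\|$ and $\|C\|$ by $\nm{Q}$. The coefficient of $\lambda$ in $M$ has norm $\|C\|$, and \eqref{eq:body} gives $\|M(0)\|\le\no{P}+\|C\|$. Since $\cM\ge k$, the bound on $\beta$ follows.

Now let $\lambda\in\C$. For a unit row vector $b$, apply Lemma \ref{lem:div} with $F_1=0$ and $F_2(t)=b(I-\Phi(\lambda)a(\lambda))\Phi(t)$, which has $\nm{F_2}\le1$. By \eqref{eq:Kplus}, this proves \eqref{eq:e1}.

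Next put $u(t)=a(\lambda)\Phi(t)$. Then $u(\lambda)=1$ and $\nm{u}=1/\|\Phi(\lambda)\|$. By \eqref{eq:body} and \eqref{eq:Kplus},
\[
M(\lambda)\bK^+(\lambda)\bPhi^-(t)=\frac{P(t)-u(t)P(\lambda)}{t-\lambda}-\phi_{k-1}(t)\,C .
\]
Apply Lemma \ref{lem:div} with $F_1=P$ and $F_2=-uP(\lambda)$, and use $\|P(\lambda)\|\le\Lambda(\lambda)\no{P}$. We obtain
\[
\beta+\|M(\lambda)\bK^+(\lambda)\|\lesssim\cM\no{P}\left(\frac1{\sqrt k}+\frac{\Lambda(\lambda)}{(1+|\lambda|)\|\Phi(\lambda)\|}\right).
\]
Both $u(t)$ and $tu(t)$ belong to $\cP_k$, and on $\Omega$ they are $\lesssim\sqrt k/\|\Phi(\lambda)\|$. Evaluating them at $\lambda$ gives $(1+|\lambda|)\|\Phi(\lambda)\|\lesssim\sqrt k\,\Lambda(\lambda)$. This proves \eqref{eq:e2}.

It remains to bound $\|R(\lambda)\|_*$ for $\lambda\in\Omega$. With $D=\disc(\lambda,1/\cM)$, orthonormality gives
\begin{align*}
R(\lambda)={}&\int_D\frac{\Phi(t)-\Phi(\lambda)}{t-\lambda}\Phi^-(t)^*d\mu
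+\int_{\Omega\setminus D}\frac{\Phi(t)\Phi^-(t)^*}{t-\lambda}d\mu\\
&-\Phi(\lambda)\int_{\Omega\setminus D}\frac{\Phi^-(t)^*}{t-\lambda}d\mu .
\end{align*}
Recall that $\no{\Phi^-}\le\no{\Phi}\lesssim\sqrt k$. The first two integrands have rank at most one. By Lemma \ref{lem:taylor} and Theorem \ref{thm:mass}, the first term has $\|\cdot\|_*\lesssim\cM k\,\mu(D)\lesssim\cM$, and the second has $\|\cdot\|_*\lesssim k\int\omega_\lambda d\mu\lesssim\Gamma$. The third term has rank at most one. By Bessel's inequality, its norm is at most $\|\Phi(\lambda)\|(\int\omega_\lambda^2d\mu)^{1/2}\lesssim\cM$.
\end{proof}

\subsection{Conditioning and recovery of approximate eigenvectors}

We prove parts (a) and (b) of Theorem \ref{thm:main}. All matrices are evaluated at $\lambda$.

\medskip\noindent{\bf Proof of part (a).}
Let $x,y$ be right and left eigenvectors of $P$. Put $z=\bPhi x$ and $w^T=y^T[\beta I\ \ -M\bK^+]$. Then $L_Pz=0$, and \eqref{eq:Kplus} gives $w^TL_P=y^TP\,(a\otimes I)=0$. Differentiating $L_P\bPhi=\left[\begin{smallmatrix}P/\beta\\0\end{smallmatrix}\right]$ gives $w^TL_P'z=y^TP'x$. Finally, $\|z\|=\|\Phi\|\|x\|$ and $\|w\|\le(\beta+\|M\bK^+\|)\|y\|$. The claim follows from \eqref{eq:e2}.

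\medskip\noindent{\bf Proof of part (b).}
Write $\eta=\eta_{L_P}(\lambda,z)$. Since $\eta_P\le1$, we may assume that $\eta\le c/\cM$. Let $r=L_Pz$, with blocks $r_1=Mz/\beta$ and $r_2=\bK z$. Then $\|r\|\le\sqrt2(1+|\lambda|)\eta\|z\|$. By \eqref{eq:Kplus},
\[
z=\bPhi x+\bK^+r_2,\qquad Px=\beta r_1-M\bK^+r_2 .
\]
For small $c$, \eqref{eq:e1} gives $\|\bK^+r_2\|\le\|z\|/2$. Therefore $\|z\|\le2\|\Phi\|\|x\|$, and in particular $x\ne0$. Now \eqref{eq:e2} yields
\[
\|Px\|\le(\beta+\|M\bK^+\|)\|r\|\lesssim\cM\,\eta\,\Lambda(\lambda)\no{P}\|x\| .
\]

For a left vector $w^T=[y^T\ \ w_2^T]$, let $\eta\le c/\cM$ be its backward error, and put $s^T=w^TL_P$. Multiplying by $\bPhi$ and by $\bK^+$ gives
\[
y^TP=\beta s^T\bPhi,\qquad w_2^T=s^T\bK^+-y^TM\bK^+/\beta .
\]
As before, $\|s^T\bK^+\|\le\|w\|/2$. Hence $\beta\|w\|\le2(\beta+\|M\bK^+\|)\|y\|$, and $y\neq0$. Since $\|y^TP\|\le\sqrt2(1+|\lambda|)\eta\|\Phi\|\,\beta\|w\|$, the claim again follows from \eqref{eq:e2}.

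\subsection{Recovery of the complete eigenstructure from a perturbed pencil}

As in \cite{DLPV,LVV}, we look for a basis dual to the perturbed $\bK$. The obvious correction $-\bR N\bPhi$ for a perturbation $N$ has too high a degree. A partial trace repairs this at a cost controlled by $\|R\|_*$.

Write a $(k-1)n\times kn$ pencil as $N=\sum_{i,j=1}^nN^{ij}\otimes e_ie_j^T$, where the $N^{ij}$ are $(k-1)\times k$ pencils. Define
\[
\tau_N(\lambda)=\bigl[\,\mathrm{tr}\,(R(\lambda)N^{ij}(\lambda))\,\bigr]_{i,j=1}^n,\qquad X_N=\bPhi\,\tau_N-\bR N\bPhi .
\]

\begin{lemma}\label{lem:XN}
We have $\bK X_N=-N\bPhi$ and $\deg X_N\le k-1$. Moreover,
\[
\no{X_N}\lesssim\sqrt k\,\Gamma\nc{N},\qquad \no{MX_N}\lesssim\Gamma\nc{N}\no{P}.
\]
\end{lemma}
\begin{proof}
The identity follows from Lemma \ref{lem:KR}. For the degree, linearity allows us to take $n=1$ and $N=\lambda^jpq^T$, with constant vectors $p,q$ and $j\in\{0,1\}$. Put $f=q^T\Phi$. Then $X_N=\lambda^jJ(\lambda)p$, where $J=\Phi q^TR-fR$. By \eqref{eq:KR},
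\[
J(\lambda)\Phi^-(t)=\frac{\Phi(\lambda)f(t)-f(\lambda)\Phi(t)}{t-\lambda}.
\]
The right-hand side has degree at most $k-2$ in $\lambda$, and therefore so does $J$.

For unit vectors $p,q\in\C^n$, we have $p^*\tau_Nq=\mathrm{tr}\,(R\,(I\otimes p^*)N(I\otimes q))$. Thus $\|\tau_N(\lambda)\|\le\|R(\lambda)\|_*\|N(\lambda)\|$. On $\Omega$, we have $\|N(\lambda)\|\le2\nc{N}$ and $\|\Phi(\lambda)\|\lesssim\sqrt k$. Both estimates now follow from \eqref{eq:e3} and the identity $MX_N=P\tau_N-M\bR N\bPhi$.
\end{proof}

\medskip\noindent{\bf Proof of part (c).}
Since $\deg X_N\le k-1$, there is a unique constant matrix $\mathcal T(N)$ with $X_N=\mathcal T(N)\bPhi$. It depends linearly on $N$. By \eqref{eq:parseval} and Lemma \ref{lem:XN}, $\|\mathcal T(N)\|\lesssim\sqrt k\,\Gamma\nc{N}$.

Split $E$ into block rows $E_1,E_2$ as in \eqref{eq:LP}. For small $c$, the linear map $Y\mapsto\mathcal T(E_2Y)$ has norm at most $1/3$. So the equation $Y=\mathcal T(E_2(I+Y))$ has a solution with $\|Y\|\le1/2$. Put $U=I+Y$ and $N=E_2U$. Then $U$ is invertible and $U\bPhi=\bPhi+X_N$. The pencil $\widetilde K=(\bK+E_2)U$ satisfies
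\[
\widetilde K\bPhi=\bK X_N+N\bPhi=0 .
\]
By Lemma \ref{lem:KR}, it follows that $\widetilde K=V\bK$ with $V=\widetilde K\bR$. The matrix polynomial $V$ is constant, because $\widetilde K$ is a pencil and the leading coefficient of $\bK$ has full row rank. At a point of $\Omega$, the matrix $(\bK+E_2)\bR=I+E_2\bR$ is invertible for small $c$, by \eqref{eq:e3}. So $\widetilde K$ has full row rank at that point, and $V$ is invertible. We conclude that
\[
\begin{bmatrix}\beta I&0\\0&V^{-1}\end{bmatrix}(L_P+E)\,U=\begin{bmatrix}\widetilde M\\ \bK\end{bmatrix},\qquad \widetilde M=(M+\beta E_1)U .
\]
Theorems \ref{thm:family} and \ref{thm:recovery} apply to the right-hand side, with the polynomial $\widetilde M\bPhi=P+\Delta P$, where
\[
\Delta P=MX_N+\beta E_1U\bPhi .
\]
Strict equivalence preserves minimal indices and the property of being a strong linearization. Finally, Lemmas \ref{lem:est} and \ref{lem:XN} give $\no{\Delta P}\lesssim(\Gamma+\cM)\nc{E}\no{P}$. This completes the proof of Theorem \ref{thm:main}.

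\section{Lower bounds for all strong linearizations}\label{sec:low}

In the next theorem, $L$ need not have any block structure, and it may depend on $P$ in an arbitrary way.

\begin{theorem}\label{thm:lower}
Let $n\ge1$.
\begin{itemize}
\item[\rm(a)] There is a regular $n\times n$ polynomial $P$ of grade $k$, with a simple eigenvalue $\lambda_0\in\Omega$, such that every strong linearization $L$ of $P$ satisfies
\[
\frac{\kappa_L(\lambda_0)}{\kappa_P(\lambda_0)}\ge\frac\cM2,\qquad
\liminf_{\lambda\to\lambda_0}\frac{\min_{x\neq0}\eta_P(\lambda,x)}{\eta_L(\lambda,z)}\ge\frac\cM2 .
\]
Here $z$ is a right eigenvector of $L$ at $\lambda_0$. The same holds for left backward errors.
\item[\rm(b)] There is a regular $n\times n$ polynomial $P$ of grade $k$ such that every strong linearization $L$ of $P$ satisfies $g(L,P)\ge\Gamma/18$.
\end{itemize}
\end{theorem}
\begin{proof}
Take a polynomial that attains the maximum defining $\cM$, with $|p'|$ largest at $\lambda_0\in\Omega$, and subtract its value at $\lambda_0$. This gives $p_1\in\cP_k$ with $p_1(\lambda_0)=0$, $|p_1'(\lambda_0)|=\cM$ and $\no{p_1}\le2$.

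(a) Let $P=\mathrm{diag}(p_1,1,\dots,1)$. Then $\kappa_P(\lambda_0)\le2/\cM$, while $\kappa_L(\lambda_0)\ge1$ for every $L$. For $\lambda\neq\lambda_0$ close to $\lambda_0$, we have $0<\eta_L(\lambda,z)\le|\lambda-\lambda_0|$ and $\eta_P(\lambda,x)\ge|p_1(\lambda)|/(2\Lambda(\lambda))$ for all $x$. Since $\Lambda(\lambda)\to1$, the claim follows. The left case is identical.

(b) Let $p\in\cP_k$ be nonconstant, with $\no{p}\le2$ and with zeros $\zeta_1,\zeta_2,\dots$ listed according to multiplicity. Let $L$ be a strong linearization of $P=pI_n$, and let $\gamma>g(L,P)$ be finite. Fix complex numbers $\delta_i$ with $|\delta_i|\le1$.

In a generalized Schur form of $L$, each listed zero $\zeta_i$ accounts for $n$ diagonal entries of the form $\alpha(\lambda-\zeta_i)$, with $0<|\alpha|\le\nc{L}$. The other diagonal entries are nonzero constants. Replace each $\alpha(\lambda-\zeta_i)$ by $\alpha(\lambda-\zeta_i-\varepsilon\delta_i)$. This is a perturbation with $\nc{E}\le\varepsilon\nc{L}$. For small $\varepsilon$, there are therefore $\Delta P_\varepsilon$ with $\no{\Delta P_\varepsilon}\le2\gamma\varepsilon$ and a constant $c_\varepsilon\ne0$ such that
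\[
\det(pI+\Delta P_\varepsilon)(\lambda)=c_\varepsilon\prod_i(\lambda-\zeta_i-\varepsilon\delta_i)^n .
\]
Along some sequence $\varepsilon\to0$, the polynomials $\mathrm{tr}\,\Delta P_\varepsilon/(n\varepsilon)$ converge to some $q\in\cP_k$ with $\no{q}\le2\gamma$. Let $s,s'$ be two points where $p\ne0$. Divide the identity at $s$ by the identity at $s'$, which removes $c_\varepsilon$, and compare the terms of order $\varepsilon$. We get
\begin{equation}\label{eq:first}
\frac{q(s)}{p(s)}-\frac{q(s')}{p(s')}=-\sum_i\delta_i\left(\frac1{s-\zeta_i}-\frac1{s'-\zeta_i}\right).
\end{equation}

First take $p=p_1$, with $\delta_i=1$ for the zero $\lambda_0$ and $\delta_i=0$ for the others. Multiply \eqref{eq:first} by $p(s)$ and let $s\to\lambda_0$. This gives $q(\lambda_0)=-p_1'(\lambda_0)$, so $\gamma\ge\cM/2$.

Next let $s=\xi_j$ attain the maximum defining $\cS$, and let $s'=\xi_{j'}$ be a Fekete point farthest from $s$. Take $p=\ell_j+\ell_{j'}$. Then $p(s)=p(s')=1$, and $p$ vanishes at the other $k-1$ Fekete points. For these zeros, choose $|\delta_i|=1$ so that all terms in the sum \eqref{eq:first} are positive. For the remaining zero, if there is one, put $\delta_i=0$. Since $|s'-\xi_i|\le2|s-s'|$,
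\[
4\gamma\ge\sum_{i\ne j,j'}\frac{|s-s'|}{|s-\xi_i|\,|s'-\xi_i|}\ge\frac12\sum_{i\ne j,j'}\frac1{|s-\xi_i|}\ge\frac{k-1}{2k}\,\cS\ge\frac\cS4 .
\]
One of the two polynomials thus has $g(L,P)\ge\max\{\cM/2,\cS/16\}\ge\Gamma/18$ for every $L$.
\end{proof}

\section{Comparison of the Lagrange, Chebyshev and Newton bases}\label{sec:comp}

We begin with arbitrary nodes, measuring perturbations on the interpolation data.

\begin{corollary}\label{cor:nodes}
Let $\Omega=\{x_1,\dots,x_{k+1}\}$ consist of distinct nodes in the closed unit disc, with Lagrange polynomials $\ell_j$, so that $\no{P}=\max_i\|P(x_i)\|$. Then the uniform measure on the nodes is $1$-balanced, and Theorems \ref{thm:main} and \ref{thm:lower} hold with
\[
\cM=\max_i\sum_j|\ell_j'(x_i)|,\qquad \cS=\max_i\sum_{j\ne i}\frac1{|x_i-x_j|}.
\]
\end{corollary}
\begin{proof}
The polynomials $\sqrt{k+1}\,\ell_j$ are orthonormal, so $Z=(k+1)\sum_j|\ell_j|^2$. The nodes are the only Fekete points, and $p'(x_i)=\sum_jp(x_j)\ell_j'(x_i)$.
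\end{proof}

Thus the unavoidable loss of conditioning is, up to an absolute factor, the $\infty$-norm of the differentiation matrix of the nodes. For equispaced nodes in $[-1,1]$, we have $|\ell_j'(x_1)|=\binom k{j-1}/|x_j-x_1|$ for $j\geq2$. Hence $\cM\ge(2^k-1)/2$, and the worst-case loss is exponential for every linearization. On a larger set $\Omega$ containing the nodes, the uniform measure on the nodes is $\theta$-balanced with $\theta=\max_\Omega\sum_j|\ell_j|^2$.

On connected sets the loss is at most quadratic, whatever the shape of the set.

\begin{corollary}\label{cor:cont}
If $\Omega$ is connected and has logarithmic capacity $\rho$, then $\Gamma\le8k^2/\rho$. Hence all the amplification factors in Theorem \ref{thm:main} are $\lesssim k^2/\rho$.
\end{corollary}
\begin{proof}
The bound on $\cM$ below is classical \cite{Pommerenke,Eremenko}. Let $\psi(w)=\rho w+O(1)$ map $|w|>1$ conformally onto the unbounded component of $\C\setminus\Omega$. For $x\in\Omega$, Koebe's growth theorem applied to $\zeta\mapsto\rho/(\psi(1/\zeta)-x)$ gives
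\[
|\psi(w)-x|\ge\rho(|w|-1)^2/|w|\ge\rho\log^2|w| .
\]
The Bernstein--Walsh inequality $|p(\psi(w))|\le|w|^k\no{p}$ and the maximum principle then show that $|p(z)|\le\exp(k\sqrt{|z-x|/\rho})\no{p}$ for all $z\in\C$ and $p\in\cP_k$. Cauchy's estimate with radius $\rho/k^2$ gives $\cM\le \mathrm ek^2/\rho$. The Jensen argument of Lemma \ref{lem:taylor} now gives $i\le k\sqrt{\mathrm er/\rho}$. Therefore $\cS\le(\mathrm ek^2/\rho)\sum_i i^{-2}$, and $\mathrm e(1+\pi^2/6)<8$.
\end{proof}

The term $\cS$ cannot be dropped. On the closed unit disc, $\cM=k$ by Bernstein's inequality, while the Fekete points are the $(k+1)$th roots of unity and $\cS$ has order $k\log k$.

\begin{example}[Chebyshev basis]\rm
Let $\Omega=[-1,1]$. Then $\cM=k^2$ by Markov's inequality, and $\Gamma\le16k^2$ by Corollary \ref{cor:cont}. For the arcsine measure, $\phi_j=\sqrt2\,T_j$ when $j\ge1$, and
\[
Z(\cos\alpha)=\frac{2k+1}2+\frac{\sin(2k+1)\alpha}{2\sin\alpha}.
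\]
For $\pi/(2k+1)\le\alpha\le\pi/2$, the last term is at least $-(2k+1)/4$, and for smaller $\alpha\geq0$ it is positive. So this measure is $3$-balanced. Comparing \eqref{eq:KR} and \eqref{eq:body} with \cite{ABKMP}, we see that $L_P$ is their first-kind colleague pencil with $\epsilon=k-1$ and normalized body, up to permutations and diagonal scalings with absolutely bounded condition numbers. That colleague pencil is therefore worst-case optimal up to an absolute factor, not only in its family but among all strong linearizations.
\end{example}

\begin{example}[Newton basis]\rm
Again let $\Omega=[-1,1]$, and let $P=\alpha T_k$ with $\alpha\neq0$. Let $L$ be any Newton linearization from \cite{ABKMP}, for any nodes and any values of the free parameters. The coefficient of $\lambda$ in its $(1,1)$ entry is $\alpha2^{k-1}$, the leading coefficient of $P$. At a zero $\lambda_0$ of $T_k$, take the eigenvectors $z=H(\lambda_0)$ and $w^T=G(\lambda_0)$. Each has an entry equal to $1$, and $w^TL_1z=P'(\lambda_0)$. Hence $\kappa_L(\lambda_0)\ge2^{k-1}\kappa_P(\lambda_0)$, whereas the balanced pencil loses only $O(k^2)$. This gap is caused by the monic normalization of the Newton basis, and the example says nothing about rescaled Newton bases.
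\end{example}

\section{Conclusions}

The families of \cite{ABKMP}, their factorizations and their recovery rules extend to every polynomial basis. In the maximum norm on a compact set, the pencil attached to a balanced basis is worst-case optimal up to absolute constants. Its loss is of order $\cM$ for individual eigenvalues and eigenpairs, and of order $\cM+\cS$ for the complete eigenstructure. The choice of nodes therefore matters only through these two numbers, once the best linearization is used. We have not treated coefficientwise error measures, nor asked whether pencils \eqref{eq:family} with $d_1,d_2>0$ can be optimal on every set.

\appendix

\section{Proof of Theorem \ref{thm:mass}}

The following lemma turns a dimension count into a bound on the mass of a disc.

\begin{lemma}\label{lem:count}
Let $D$ be a closed disc, and let $\mathcal V\subset\cP_k$ be a subspace of codimension at most $N$. Suppose that $|f(t)|\le\no{f}/(2\theta)$ for all $f\in\mathcal V$ and $t\in D\cap\Omega$. Then $(k+1)\mu(D)\le2\theta N$.
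\end{lemma}
\begin{proof}
Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the orthogonal complement of $\mathcal V$ in $\cP_k$. Then
\[
Z(t)=\sum_i|\psi_i(t)|^2+\max\{|f(t)|^2:\ f\in\mathcal V,\ \nm{f}\le1\}.
\]
If $\nm{f}\le1$, then $\no{f}^2\le\theta(k+1)$. So on $D\cap\Omega$ the maximum is at most $(k+1)/(4\theta)$. At the points of $D$ in the support of $\mu$, it follows that $\sum_i|\psi_i(t)|^2\ge(k+1)/(2\theta)$. Now integrate over $D$.
\end{proof}

For $j=1,2$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int\omega_\lambda^j\,d\mu=j\int_{1/\cM}^\infty\mu(\disc(\lambda,r))\,r^{-j-1}dr .
\end{equation}

\medskip\noindent{\bf Proof of part (a).}
We claim that
\begin{equation}\label{eq:linear}
k\,\mu(\disc(\lambda,r))\lesssim1+\cM r\qquad(\lambda\in\C,\ r>0).
\end{equation}
We may assume that the disc contains a point $x\in\Omega$. Let $\mathcal V$ consist of the polynomials in $\cP_k$ that vanish to order at least $N$ at $x$. For $f\in\mathcal V$ and $t\in\disc(\lambda,r)$, Lemma \ref{lem:taylor} gives
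\[
|f(t)|\le\sum_{j\ge N}\frac{(2\cM r)^j}{j!}\no{f}\le2^{-N}\mathrm e^{4\cM r}\no{f}.
\]
Lemma \ref{lem:count} therefore applies with $N=\lceil6\cM r+\log_2(2\theta)\rceil$, which proves \eqref{eq:linear}. Taking $r=1/\cM$ gives the second assertion of (a). Inserting \eqref{eq:linear} in \eqref{eq:layer} with $j=2$ gives the first.

\medskip\noindent{\bf Proof of part (b).}
Using \eqref{eq:linear} here would cost a logarithm, so we compare $\mu$ with the Fekete points instead. Let $\lambda\in\Omega$, and put $W=\sum_i\omega_\lambda(\xi_i)$. If $\xi_j$ is a Fekete point nearest to $\lambda$, then $|\xi_i-\xi_j|\le2|\xi_i-\lambda|$ for all $i$. Hence $W\le\cM+2\cS\le2\Gamma$.

Fix $r\ge1/\cM$. Call $\xi_i$ \emph{near} if $|\xi_i-\lambda|\le2r$, and \emph{far} otherwise. Let $\nu(r)$ be the number of near points, and put
\[
s=\lceil2+\log_2\theta+\log_2(1+rW)\rceil\lesssim1+\sqrt{rW}.
\]
Let $\mathcal V$ consist of the polynomials $f(t)=(t-\lambda)^sh(t)$ in $\cP_k$ for which $h$ vanishes at all near points. If $s>k$, then $\mathcal V=\{0\}$. In all cases, the codimension of $\mathcal V$ is at most $s+\nu(r)$. Lagrange interpolation of $h$ at the Fekete points gives
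\[
f(t)=\sum_{\xi_i\ \mathrm{far}}f(\xi_i)\left(\frac{t-\lambda}{\xi_i-\lambda}\right)^{s}\ell_i(t).
\]
Recall that $\no{\ell_i}=1$. For a far point, $r/|\xi_i-\lambda|=r\,\omega_\lambda(\xi_i)<1/2$. So for $t\in\disc(\lambda,r)\cap\Omega$,
\[
|f(t)|\le2^{1-s}\,rW\no{f}\le\no{f}/(2\theta).
\]
By Lemma \ref{lem:count},
\[
k\,\mu(\disc(\lambda,r))\lesssim\nu(r)+1+\sqrt{rW}.
\]
We insert this in \eqref{eq:layer} with $j=1$. Since
\[
\int_{1/\cM}^\infty\frac{\nu(r)}{r^2}\,dr=\sum_i\min\Bigl\{\cM,\frac2{|\xi_i-\lambda|}\Bigr\}\le2W,
\]
we obtain $k\int\omega_\lambda\,d\mu\lesssim W+\cM+\sqrt{\cM W}\lesssim\Gamma$. This completes the proof.

\end{document}
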